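# Discrete Distribution Estimation in Kullback-Leibler Divergence without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the average conditional distribution of an arbitrary random sequence on $K$ symbols can be estimated in Kullback-Leibler divergence from one trajectory of length $n$. We show that the minimax rate at error probability $\delta$ is of order $\big(K\ln\ln(n/K)+\ln(K)\ln(1/\delta)\big)/n$, with exact leading term $(K-1)\ln\ln(n)/n$ for fixed $K$ and $\delta$. Dropping independence therefore costs one iterated logarithm. The cost is no higher in any linear model: if the conditional distributions lie in a known subspace of dimension $d$, then expected error $O(d\ln\ln(n/d)/n)$ is attainable, whatever the size of the alphabet. Although the target does not depend on the order of the rounds, attaining this rate requires using that order. There are models in which maximum likelihood, and every other estimator based on the counts, has error at least of order $d\ln(n/d)/n$.

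## 1 Introduction

Let $X_1,\dots,X_n$ be random variables with values in $[K]=\{1,\dots,K\}$, adapted to a filtration $(\mathcal F_t)_{t=0}^n$. We call this a *source*, and we assume neither independence nor stationarity. Write

$$p_t(i)=\mathbb P(X_t=i\mid\mathcal F_{t-1}),\qquad \bar p=\frac1n\sum_{t=1}^n p_t .$$

The goal is to compute from $X_1,\dots,X_n$ an estimate $\hat p$ for which $\mathrm{KL}(\bar p\|\hat p)=\sum_i\bar p(i)\ln\big(\bar p(i)/\hat p(i)\big)$ is small. This divergence is the excess conditional risk under the log loss:

$$\mathrm{KL}(\bar p\|\hat p)=R(\hat p)-\min_q R(q),\qquad R(q)=\frac1n\sum_{t=1}^n\sum_{i=1}^K p_t(i)\ln\frac1{q(i)} .$$

It is thus an instance of the criterion of Dawid and Tewari (2020) for learning from general stochastic processes.

Given a subset $\mathcal P$ of the simplex $\triangle^K$, a *$\mathcal P$-source* is a source with $p_t\in\mathcal P$ for all $t$. The minimax rate $r_n(\mathcal P,\delta)$ is the infimum of all $r$ for which some estimator satisfies $\mathbb P(\mathrm{KL}(\bar p\|\hat p)>r)\le\delta$ for every $\mathcal P$-source.

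For i.i.d. data, $\bar p$ is the common distribution, and the problem has recently been settled. Using online-to-batch conversion, van der Hoeven, Olkhovskaia and van Erven (2025) obtained the rate

$$\frac{K\ln\ln(K)+\ln(K)\ln(1/\delta)}{n}.\tag{1}$$

They also showed, by a reduction to weak hypothesis testing, that the second term is necessary. Mourtada (2025) proved independently that the exact order is $\big(K+\ln(K)\ln(1/\delta)\big)/n$, so the iterated logarithm in (1) can be removed. Compton et al. (2026) extended this to mixtures of $d$ known distributions, with $d$ in place of $K$.

The step from regret to conditional risk in an online-to-batch argument needs only a martingale inequality. This raises the question of what independence is worth in this problem.

One might guess that it is worth nothing, and in total variation this is correct. Let $N$ be the vector of counts. For every source, the Azuma-Hoeffding inequality and a union bound over subsets of $[K]$ give

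$$\|\bar p-N/n\|_1^2\le\frac{2\big(K\ln 2+\ln(1/\delta)\big)}{n}\tag{2}$$

with probability at least $1-\delta$. One might also guess that it is worth a factor $\ln n$, at least in general $d$-dimensional models. Such a factor appears in linear regression with adaptive covariates (Abbasi-Yadkori et al., 2011), and Lattimore (2023) showed in a continuous-time model that those bounds cannot be improved in general. We show that both guesses are wrong.

**Main Results.** Let $\psi(x)=\ln\ln(x+16)$. For $n\ge K\ge2$ and $e^{-n}\le\delta\le1/4$, we prove that

$$r_n(\triangle^K,\delta)\asymp\frac{K\,\psi(n/K)+\ln(K)\ln(1/\delta)}{n},\tag{3}$$

where $\asymp$ hides absolute constants. At $n=K^2$ this is the expression (1), which is therefore the true minimax rate once independence is dropped. We also find the leading constant. If $n/K\to\infty$, $\delta\le 1/4$ and $\ln(K)\ln(1/\delta)=o(K\psi(n/K))$, then

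$$r_n(\triangle^K,\delta)=(1+o(1))\,\frac{(K-1)\ln\ln(n/K)}{n}.\tag{4}$$

Our main upper bound concerns an arbitrary model $\mathcal P$ whose linear span has dimension $d$, such as the mixtures of $d$ known distributions. It states that

$$r_n(\mathcal P,\delta)\le C\,\frac{d\,\big(\psi(n/d)+\ln(1/\delta)\big)}{n}.\tag{5}$$

There is no dependence on $K$ and no condition on likelihood ratios. Together with (3), this shows that the worst rate among $d$-dimensional models at constant confidence is of order $d\,\psi(n/d)/n$.

Call an estimator *order-blind* if it is a function of the counts $N$. Maximum likelihood, its penalized versions and Bayes estimators based on the i.i.d. likelihood are all order-blind. On the full simplex an order-blind estimator attains (3). In contrast, we give convex models of dimension at most $d$ on which every order-blind estimator has

$$\mathrm{KL}(\bar p\|\hat p)\ge c\,\frac{d\ln(n/d)}{n}\tag{6}$$

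with constant probability under some source. This happens already for probability mass functions that are quadratic polynomials.

**Closest Prior Work.** Dawid and Tewari (2020) characterize learnability under their criterion for classification and bounded regression, where empirical risk minimization suffices. They build on the martingale laws of large numbers of Rakhlin et al. (2015). We know of no earlier minimax rates for this criterion under the log loss. By (5) and (6), empirical risk minimization is not rate-optimal for it.

For the upper bound in (3) we use Mourtada's estimator. We analyze it by multiplying one mixture supermartingale per symbol, which is the method of Kaufmann and Koolen (2021) for adaptively sampled bandit arms. The main new arguments are those for the lower bound in (4), for (5) and for (6).

**Further Related Work.** Iterated logarithms are known to be necessary in sequential testing (Farrell, 1964). The rate $\ln\ln(n)/n$ also occurs in predicting the next state of a two-state Markov chain (Falahatgar et al., 2016; see also Han et al., 2021), which is a different target. For recent work on self-normalized vector martingales, see Chen et al. (2026).

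The smoothing used for (5) is a shifted version of the $\ell_1$ Lewis weights (Lewis, 1978), and we construct it by the contraction argument of Cohen and Peng (2015). A related regularization by leverage scores appears in online portfolio selection (Jézéquel et al., 2022).

**Outline.** Section 2 states and proves the upper bounds, and Section 3 the lower bounds. Section 4 lists what remains open. Supporting lemmas are proved in the appendices.

**Notation.** Put $L=\ln(1/\delta)$, $\Lambda=n\bar p$ and $\ln^+=\max\{0,\ln\}$. The function $\psi$ is increasing, concave and at least $1$ on $[0,\infty)$. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts. Inequalities between vectors are coordinatewise, and $|y|=\sum_i y_i$.

Let $D(u,v)=u\ln(u/v)-u+v\ge0$. This function is at most $(u-v)^2/v$ and at most $(u-v)^2/(2\min\{u,v\})$. For every positive vector $y$,

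$$n\,\mathrm{KL}\big(\bar p\,\big\|\,y/|y|\big)=\sum_i D(\Lambda_i,y_i)-D(n,|y|)\le\sum_i D(\Lambda_i,y_i).\tag{7}$$

## 2 Upper Bounds

Our first result is for the add-$\gamma$ estimator $\hat p(i)=(N_i+\gamma)/(n+K\gamma)$.

**Theorem 1.** *Let $K\ge2$, $n\ge1$, $\delta,\epsilon\in(0,1)$ and $\gamma=\max\{1,L/K\}$. For every source, with probability at least $1-\delta$, the add-$\gamma$ estimator satisfies*

$$n\,\mathrm{KL}(\bar p\|\hat p)\le(1+\epsilon)(K-1)\,\psi(n/K)+C_\epsilon\,(K+L\ln K).$$

Our second result replaces the size of the alphabet by the dimension of the model.

**Theorem 2.** *Let the linear span of $\mathcal P\subseteq\triangle^K$ have dimension $d$. Let $n\ge1$, $\delta\in(0,1)$ and $r=Cd\,(\psi(n/d)+L)/n$, where $C$ is a sufficiently large absolute constant. There is an estimator such that, for every $\mathcal P$-source,*

$$\mathbb E\big[(\mathrm{KL}(\bar p\|\hat p)-r)_+\big]\le\delta r.$$

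*In particular, $\mathbb P(\mathrm{KL}(\bar p\|\hat p)>2r)\le\delta$ and $\mathbb E\,\mathrm{KL}(\bar p\|\hat p)\le2r$.*

**Remark 3.** By (3), Theorem 2 is optimal in the worst case over models when $L=O(\psi(n/d))$, and also when $d$ is bounded. In the remaining regime we do not determine the confidence term, which lies between $L\ln(d)/n$ and $Ld/n$.

### 2.1 Proof of Theorem 1

The following deterministic lemma bounds the loss on one symbol by the logarithm of a mixture supermartingale. It is proved in Appendix A.

**Lemma 4.** *For every $\epsilon\in(0,1)$ and $B\ge1$ there is a probability distribution $\mu$ on $(-1,1)$ with the following property. Let $N\ge0$ be an integer, $\lambda\ge0$, $\gamma\ge1$ and $b\in\{1,B\}$. Then $Z=\ln^+\int(1+s)^Ne^{-s\lambda}\,\mu(\mathrm ds)$ satisfies*

$$D(\lambda,N+\gamma)\le(1+\epsilon)\ln\Big(1+\Big|\ln\frac{\lambda\vee1}{b}\Big|\Big)+C_\epsilon\Big(\gamma+Z\ln\Big(e+\frac Z\gamma\Big)\Big).$$

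For $s_1,\dots,s_K>-1$ we have $\mathbb E[1+s_{X_t}\mid\mathcal F_{t-1}]\le\exp\big(\sum_i s_ip_t(i)\big)$. Hence

$$\mathbb E\prod_{i=1}^K(1+s_i)^{N_i}e^{-s_i\Lambda_i}\le1 .$$

Take $\mu$ from Lemma 4 with $B=n$, and let $M_i=\int(1+s)^{N_i}e^{-s\Lambda_i}\mu(\mathrm ds)$ and $Z_i=\ln^+M_i$. Given $S\subseteq[K]$, integrate $s_i$ against $\mu$ for $i\in S$ and set the other $s_i$ to zero. This gives $\mathbb E\prod_{i\in S}M_i\le1$. Since that holds for all subsets,

$$\mathbb E\exp\Big(\sum_{i\in S}Z_i\Big)\le\mathbb E\prod_{i\in S}(1+M_i)\le2^{|S|}.$$

There are at most $(eK/k)^k$ sets of size $k$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{i\in S}Z_i\le L+|S|\ln\frac{4eK}{|S|}\qquad\text{for all nonempty }S\subseteq[K].\tag{8}$$

Assume (8), and relabel the symbols so that $Z_1\ge\dots\ge Z_K$. Since $\gamma\ge1$ and $L/\gamma\le K$, we have $Z_k/\gamma\le K/k+\ln(4eK/k)\le4K/k$. Therefore $\ln(e+Z_k/\gamma)\le\ln(7K/k)\le2+\sum_{j=k}^{K-1}1/j$. Exchanging the order of summation and using (8) again,

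$$\sum_{k=1}^K Z_k\ln\Big(e+\frac{Z_k}\gamma\Big)\le2(L+3K)+\sum_{j=1}^{K-1}\Big(\frac Lj+\ln\frac{4eK}j\Big)\le10K+(3+\ln K)L .$$

Now apply Lemma 4 to each symbol.

- For one symbol with the largest $\Lambda_i$, use $b=n$. Here $n/K\le\Lambda_i\le n$, so the first logarithm in the lemma is at most $\ln(1+\ln K)\le K$.
- For the other $K-1$ symbols, use $b=1$. The first logarithm is then at most $\psi(\Lambda_i)+1$. These $\Lambda_i$ have average at most $n/K$, so by concavity the $\psi(\Lambda_i)$ sum to at most $(K-1)\psi(n/K)$.

Finally, $K\gamma\le K+L$. The theorem follows from (7) with $y_i=N_i+\gamma$. ∎

### 2.2 Proof of Theorem 2

We first construct an estimator that knows the law of the source, though not the realized $p_t$. It adds up the conditional distributions given the *observed* past and smooths the sum. The minimax theorem then removes the dependence on the source.

**Weights.** Delete the symbols that have probability zero throughout $\mathcal P$. Choose nonzero vectors $a_1,\dots,a_K$ spanning $\mathbb R^d$ such that the span of $\mathcal P$ is $E=\{(a_i^\top\theta)_i:\theta\in\mathbb R^d\}$. For a positive vector $w$, define

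$$V(w)=\Big(\sum_i\frac{a_ia_i^\top}{w_i}\Big)^{-1},\qquad v_i(w)=a_i^\top V(w)a_i,\qquad\Pi_w(i,j)=\frac{a_i^\top V(w)a_j}{w_j}.$$

Each $v_i$ is nondecreasing in $w$ and homogeneous of degree one. The definitions give $\sum_j\Pi_w(i,j)a_j=a_i$, and

$$\sum_i\frac{v_i(w)}{w_i}=d,\qquad\sum_j\Pi_w(i,j)p(j)=p(i)\ \text{ for }p\in E,\qquad|\Pi_w(i,j)|\le\frac{\sqrt{v_i(w)v_j(w)}}{w_j}.\tag{9}$$

For any positive $w'$, they also give $v_i(w')=\sum_jw'_j\Pi_w(i,j)\Pi_{w'}(i,j)$. By the Cauchy-Schwarz inequality,

$$v_i(w')\le\sum_jw'_j\,\Pi_w(i,j)^2,\qquad\text{with equality if }w'=w.\tag{10}$$

The next lemma provides an analogue of add-$\gamma$ smoothing whose total mass is $\gamma d$ rather than $\gamma K$.

**Lemma 5.** *Let $\gamma>0$. For each $u\in[0,\infty)^K$ there is a unique positive vector $w=W(u)$ such that $w_i=u_i+\sqrt{\gamma v_i(w)}$ for all $i$. It has the following properties.*

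*(a) If $u\le u'$, then $W(u')-W(u)\ge u'-u$.*

*(b) The vector $y$ with $y_i=u_i+\gamma v_i(w)/w_i$ satisfies $y\ge\frac34w$ and $|y|=|u|+\gamma d$.*

*(c) $\ln\det V(W(u))-\ln\det V(W(0))\le d\ln\big(\frac43\big(1+\frac{|u|}{\gamma d}\big)\big)$.*

The probabilistic ingredient compares the conditional means of one process in two filtrations.

**Lemma 6.** *Let $\mathcal G_t\subseteq\mathcal F_t$ be filtrations and let $\gamma\ge1$. Let $0<v_0\le\dots\le v_n$ and $0<\omega_0\le\dots\le\omega_n$ be bounded, with $v_0,\omega_0$ constant and $v_t,\omega_t$ measurable with respect to $\mathcal G_{t-1}$. Let $\xi_t$ be $\mathcal G_t$-measurable, with*

$$\xi_t^2\le v_t/\gamma,\qquad\mathbb E[\xi_t^2\mid\mathcal G_{t-1}]\le v_t-v_{t-1}.$$

*Put $\Delta=\sum_{t=1}^n\big(\mathbb E[\xi_t\mid\mathcal F_{t-1}]-\mathbb E[\xi_t\mid\mathcal G_{t-1}]\big)$. Then there is a random variable $T\ge0$ such that*

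$$\frac{\Delta^2}{\omega_n}\le C\gamma\Big(\frac{v_n}{\omega_n}+T\Big),\qquad\mathbb E\,T\le Ce^{-\gamma}\,\mathbb E\Big[\frac{v_0}{\omega_0}+\sum_{t=1}^n\frac{v_t-v_{t-1}}{\omega_t}\Big].$$

Both lemmas are proved in Appendix A. When we sum Lemma 6 over the symbols, the last expectation is controlled by a log-determinant of order $d\ln(n/d)$. Because this is multiplied by $e^{-\gamma}$, we can take $\gamma$ of order $\ln\ln(n/d)$.

**A known source.** Fix a $\mathcal P$-source, and let $\gamma=\psi(n/d)+L$ and $\mathcal G_t=\sigma(X_1,\dots,X_t)$. Define

$$q_t=\mathbb E[p_t\mid\mathcal G_{t-1}]\in E,\qquad Q_t=\sum_{s\le t}q_s,\qquad w_t=W(Q_t),\qquad V_t=V(w_t).$$

On histories of probability zero, let $q_t$ be any element of $\mathcal P$. All four quantities are $\mathcal G_{t-1}$-measurable, and $w_0=W(0)$ does not depend on the source.

Fix a symbol $i$ and let $\xi_t=\Pi_{w_t}(i,X_t)$. By (9) and the inequality $w_t(j)\ge\sqrt{\gamma v_j(w_t)}$,

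$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=p_t(i),\qquad\mathbb E[\xi_t\mid\mathcal G_{t-1}]=q_t(i),\qquad\xi_t^2\le v_i(w_t)/\gamma .$$

By Lemma 5(a), $q_t\le w_t-w_{t-1}$. Together with (10), this gives

$$\mathbb E[\xi_t^2\mid\mathcal G_{t-1}]\le\sum_j\big(w_t(j)-w_{t-1}(j)\big)\Pi_{w_t}(i,j)^2\le v_i(w_t)-v_i(w_{t-1}).$$

Thus Lemma 6 applies with $v_t=v_i(w_t)$, $\omega_t=w_t(i)$ and $\Delta=\Lambda_i-Q_n(i)$. Sum its conclusion over $i$, let $T$ now denote the sum of the remainders, and use the first identity in (9). We obtain

$$\sum_i\frac{(\Lambda_i-Q_n(i))^2}{w_n(i)}\le C\gamma(d+T),\qquad\mathbb E\,T\le Ce^{-\gamma}\,\mathbb E\Big[d+\sum_{t=1}^n\operatorname{tr}\big(V_t^{-1}(V_t-V_{t-1})\big)\Big].\tag{11}$$

Applying $1-x\le-\ln x$ to the eigenvalues of $V_t^{-1}V_{t-1}$ shows that the $t$-th trace is at most $\ln\det V_t-\ln\det V_{t-1}$. By Lemma 5(c), the expression in brackets is at most $2d\ln(n/d+16)$. Since $e^{-\gamma}=\delta/\ln(n/d+16)$, we conclude that $\mathbb E\,T\le Cd\delta$.

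Let $y$ be the vector from Lemma 5(b) for $u=Q_n$, and let $\hat p=y/(n+\gamma d)$. We have $y\ge\frac34w_n$ and $\sum_i(y_i-Q_n(i))^2/y_i\le|y|-|Q_n|=\gamma d$. Hence (7) and (11) give

$$n\,\mathrm{KL}(\bar p\|\hat p)\le\sum_i\frac{(\Lambda_i-y_i)^2}{y_i}\le\frac83\sum_i\frac{(\Lambda_i-Q_n(i))^2}{w_n(i)}+2\gamma d\le C\gamma(d+T).$$

If the constant in $r$ is large enough, then $\mathbb E(\mathrm{KL}(\bar p\|\hat p)-r)_+\le\delta r$ for this source.

**An unknown source.** Let $\mathcal E$ be the set of all maps $\hat p:[K]^n\to\triangle^K$ with $\hat p\ge\frac34w_0/(n+\gamma d)$. It is compact and convex, and it contains the estimator just constructed for every source. For each source $s$, the function $f_s(\hat p)=\mathbb E_s(\mathrm{KL}(\bar p\|\hat p)-r)_+$ is convex and continuous on $\mathcal E$.

Take $\mathcal P$-sources $s_1,\dots,s_m$ and a probability vector $\pi$. Draw $j$ from $\pi$, include $j$ in $\mathcal F_0$, and run $s_j$. This defines a $\mathcal P$-source $s$ with $f_s=\sum_j\pi_jf_{s_j}$. The minimax theorem for continuous convex-concave functions on compact convex sets (Sion, 1958) therefore yields

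$$\min_{\hat p\in\mathcal E}\max_jf_{s_j}(\hat p)=\max_\pi\min_{\hat p\in\mathcal E}\sum_j\pi_jf_{s_j}(\hat p)\le\delta r .$$

So the closed sets $\{f_s\le\delta r\}$ have the finite intersection property. By compactness, one estimator belongs to all of them. The probability bound in the theorem follows from Markov's inequality. ∎

## 3 Lower Bounds

The first theorem of this section, together with Theorem 1, proves (3) and (4).

**Theorem 7.** *Let $K\ge2$ and $\delta\le1/4$.*

*(a) For every $\epsilon>0$ there is an $m_\epsilon$, depending only on $\epsilon$, such that $n\ge m_\epsilon K$ implies*

$$n\,r_n(\triangle^K,\delta)\ge(1-\epsilon)(K-1)\,\psi(n/K).$$

*(b) If $n\ge K$ and $\delta\ge e^{-n}$, then $n\,r_n(\triangle^K,\delta)\ge c\,\big(K\psi(n/K)+L\ln K\big)$.*

The second shows that the estimator in Theorem 2 cannot in general be order-blind.

**Theorem 8.** *There are absolute constants $c,C>0$ such that the following holds for all $d\ge3$ and $n\ge Cd$. There is a convex model $\mathcal P$ on a finite alphabet, with span of dimension at most $d$, such that every order-blind estimator satisfies*

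$$\mathbb P\Big(\mathrm{KL}(\bar p\|\hat p)\ge c\,\frac{d\ln(n/d)}n\Big)\ge\frac38$$

*for some $\mathcal P$-source.*

The sources we construct use only the observed past and a random seed in $\mathcal F_0$. Fixing the seed shows that both theorems also hold with $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

### 3.1 Reduction to a Coupling

By (2), a reduction to total variation cannot produce the factor $\psi(n/K)$. Nor is it enough to stop emitting a symbol when its count is unusually high, since the estimator could then correct the count downwards. The direction of the deviation has to stay hidden. We arrange this by constructing a second, equally likely explanation of the same observations.

**Lemma 9.** *Let $\hat p$ be a function of a statistic $O$ of the data. Suppose that a random vector $\Lambda'$, defined jointly with the source, is such that $(O,\Lambda')$ has the same law as $(O,\Lambda)$. Then, for every $x$,*

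$$\mathbb P\big(n\,\mathrm{KL}(\bar p\|\hat p)\ge x\big)\ge\tfrac12\,\mathbb P(G\ge x),\qquad G=\sum_i\frac{(\Lambda_i-\Lambda_i')^2}{4(\Lambda_i+\Lambda_i')},$$

*where $0/0=0$.*

*Proof.* For $|s|\le u$, the function $y\mapsto\frac12D(u+s,y)+\frac12D(u-s,y)$ is minimized at $y=u$. Its value there is at least $s^2/(2u)$, because $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$ for $|z|\le1$. Hence the average of the two losses $\sum_iD(\Lambda_i,n\hat p(i))$ and $\sum_iD(\Lambda_i',n\hat p(i))$ is at least $G$. Each of them has the law of $n\,\mathrm{KL}(\bar p\|\hat p)$, so a union bound finishes the proof. ∎

We obtain $\Lambda'$ from *Metropolis steps*. Let $(\lambda,Y)$ have probability mass function $f$, and let $\iota_y$ be an involution for each $y$. Set

$$\lambda'=\iota_Y(\lambda)\quad\text{with probability}\quad\min\Big\{1,\frac{f(\iota_Y(\lambda),Y)}{f(\lambda,Y)}\Big\},$$

and $\lambda'=\lambda$ otherwise. The probability of drawing $(\lambda,y)$ and accepting the move is $\min\{f(\lambda,y),f(\iota_y(\lambda),y)\}$. This expression is invariant under $\iota_y$, so

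$$(\lambda,\lambda',Y)\ \text{ and }\ (\lambda',\lambda,Y)\ \text{ have the same law.}\tag{12}$$

### 3.2 Lower Bound for Order-blind Estimators

We prove Theorem 8. On the alphabet $[M]$, let $u$ be the uniform distribution and let $\pi_j(x)\propto(x-j)^2$ for $j\in[M]$. Put $k=\lfloor\frac12M\ln M\rfloor$. Consider two ways of producing a stretch of $m\ge M^7$ observations.

- **Mode 1.** Emit $k$ independent draws from $u$. Let $j$ be the smallest symbol that has not appeared, or $j=1$ if there is none. Emit $m-k$ independent draws from $\pi_j$.
- **Mode 0.** Simulate the $k$ uniform draws privately, and obtain $j$ by the same rule. Emit $m$ independent draws from $\pi_j$.

In mode $\lambda\in\{0,1\}$, the conditional distributions add up to $\lambda k\,u+(m-\lambda k)\pi_j$. The $j$-th coordinate of this vector is $\lambda k/M$. The counts, however, hardly reveal the mode, as the next lemma shows. It is proved in Appendix B.

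**Lemma 10.** *The total variation distance between the laws of $(j,N)$ in the two modes tends to zero as $M\to\infty$, uniformly in $m\ge M^7$.*

Let $J=\lfloor d/3\rfloor$ and $M=\lfloor\lfloor n/J\rfloor^{1/7}\rfloor$. Take an alphabet made of $J$ disjoint copies of $[M]$. Let $\mathcal P$ consist of all distributions that are polynomials of degree at most two on each copy. This model is convex, and its span has dimension at most $3J\le d$.

Split the $n$ rounds into $J$ stretches of length at least $M^7$, one for each copy. Run the stretches independently, and choose the mode $\lambda$ of each by a fair coin. In each stretch, take a Metropolis step with $\iota(\lambda)=1-\lambda$, where $Y$ consists of $j$ and the counts of the stretch. Define $\Lambda'$ by replacing each $\lambda$ with $\lambda'$ in the formula $\lambda k\,u+(m-\lambda k)\pi_j$. By (12), Lemma 9 applies with $O=N$.

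The probability that $\lambda'=\lambda$ equals the total variation distance in Lemma 10. It is at most $1/8$ if $n/d$ is large enough. By Markov's inequality, with probability at least $3/4$, at least $J/2$ stretches have $\lambda'\ne\lambda$. In each such stretch the coordinate $j$ contributes $k/(4M)\ge\frac1{10}\ln M$ to $G$. Thus

$$\mathbb P\big(G\ge\tfrac1{20}J\ln M\big)\ge\tfrac34 .$$

Since $J\ln M\ge c\,d\ln(n/d)$, Lemma 9 proves the theorem. ∎

### 3.3 Minimax Lower Bound, Part I: $(K-1)\ln\ln(n/K)/n$

Fix an integer $b\ge2$ and let $h=\lfloor b^{3/4}\rfloor$. A *block* for a symbol $i<K$ consists of $b^2$ rounds. First draw $\lambda$ uniformly from the integers in $[b-h,b+h]$. Then, independently in each round, emit $i$ with probability $\lambda/b^2$ and emit $K$ otherwise.

Let $Y$ be the number of times $i$ is emitted in the block. Obtain $\lambda'$ by a Metropolis step with the reflection $\iota_y(\lambda)=2y-\lambda$, and put $\zeta=(\lambda-\lambda')/2$. By (12), $\zeta$ is symmetric. It is also bounded and integer-valued. The next lemma, proved in Appendix B, shows that it carries asymptotically the full variance of the count.

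**Lemma 11.** *As $b\to\infty$, we have $\sigma_b^2:=\mathbb E\,\zeta^2\ge(1-o(1))\,b$ and $\mathbb P(\zeta=0)\to0$.*

Let $J\le K-1$ and $m$ satisfy $Jmb^2\le n$, and let $a>0$. For each symbol $i\le J$, reserve $m$ consecutive blocks and run them independently. Let $S_k$ be the sum of the $\zeta$'s in the first $k$ of these blocks. Stop after block $\tau$, where $\tau$ is the first $k\le m$ with

$$S_k^2\ge ak .$$

If there is no such $k$, set $\tau=m$ and say that symbol $i$ *fails*. In all unused rounds, emit $K$ with probability one. This defines a source, with the $\lambda$'s and the Metropolis randomness in $\mathcal F_0$.

For $i\le J$, the coordinate $\Lambda_i$ is the sum of the $\lambda$'s in the first $\tau$ blocks of symbol $i$. Define $\Lambda'$ in the same way as $\Lambda$, with every $\lambda$ replaced by $\lambda'$.

Given $(\lambda,\lambda',Y)$, the positions of symbol $i$ in a block are uniformly distributed. By (12), exchanging $\lambda$ and $\lambda'$ in all blocks therefore preserves the joint law of the blocks and their observations. The exchange replaces $S_k$ by $-S_k$, so it changes neither the stopping times nor the emitted sequence. Hence Lemma 9 applies with $O=(X_1,\dots,X_n)$. Each symbol that does not fail contributes

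$$\frac{(\Lambda_i-\Lambda'_i)^2}{4(\Lambda_i+\Lambda_i')}\ge\frac{S_\tau^2}{2\tau(b+h)}\ge\frac a{2(b+h)}\tag{13}$$

to $G$.

We use the following consequence of the theorem of Darling and Erdős (1956). For the partial sums $S_k$ of bounded i.i.d. variables with mean zero and variance $\sigma^2>0$,

$$\frac{\max_{k\le m}S_k/\sqrt k}{\sqrt{2\sigma^2\ln\ln m}}\to1\quad\text{in probability as }m\to\infty .$$

Given $\eta\in(0,1)$, use Lemma 11 to fix $b$ with $\sigma_b^2\ge(1-\eta)(b+h)$. Take

$$J=K-1,\qquad m=\lfloor n/(Kb^2)\rfloor,\qquad a=2(1-\eta)\sigma_b^2\ln\ln m.$$

If $n/K$ is large enough in terms of $\eta$, then $\ln\ln m\ge(1-\eta)\psi(n/K)$, and each symbol fails with probability at most $\eta/4$. By Markov's inequality, with probability at least $3/4$ at most $\eta J$ symbols fail. On that event, (13) gives

$$G\ge(1-\eta)^4(K-1)\,\psi(n/K).$$

By Lemma 9, $n\,\mathrm{KL}(\bar p\|\hat p)$ is at least this large with probability at least $3/8>\delta$, for every estimator. This proves Theorem 7(a). ∎

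### 3.4 Minimax Lower Bound, Part II: $(K+\ln(K)\ln(1/\delta))/n$

The confidence term is inherited from i.i.d. sources, for which it is due to van der Hoeven et al. (2025) and Mourtada (2025). We use Lemma 1 of the latter. It states that, for $n\ge K\ge2$ and $\delta'\in(e^{-n},e^{-1})$, every estimator has

$$\mathrm{KL}(\bar p\|\hat p)\ge\frac{\ln(K)\ln(1/\delta')}{14n}$$

with probability at least $\delta'$ under some i.i.d. source. Letting $\delta'$ decrease to $\delta$ gives

$$n\,r_n(\triangle^K,\delta)\ge\tfrac1{14}L\ln K.\tag{14}$$

Next, use Lemma 11 to fix an absolute constant $b$ with $\mathbb P(\zeta=0)\le1/8$. Run the source of Section 3.3 with $m=a=1$ and $J=\min\{K-1,\lfloor n/b^2\rfloor\}\ge K/b^2-1$. With probability at least $3/4$, at most half of the $J$ symbols fail. By (13) and Lemma 9,

$$n\,r_n(\triangle^K,\delta)\ge\frac{K/b^2-1}{8b}.$$

The right side of (14) is bounded below by a positive absolute constant, so the last two displays imply $n\,r_n(\triangle^K,\delta)\ge cK$.

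If $n/K<m_{1/2}$, then $\psi(n/K)$ is bounded, and this gives $n\,r_n(\triangle^K,\delta)\ge cK\psi(n/K)$. If $n/K\ge m_{1/2}$, the same bound follows from part (a). Averaging with (14) proves Theorem 7(b). ∎

## 4 Conclusion

For estimation in KL divergence, dropping independence multiplies the dimension term by an iterated logarithm. This holds with leading constant $K-1$ on the simplex, and up to constants in the worst case over linear models. In general the rate can only be reached by using the order of the data.

Two questions remain open. The first is whether the confidence term $d\ln(1/\delta)$ in Theorem 2 can be lowered to $\ln(d)\ln(1/\delta)$, as on the simplex. The second is computational. The estimator in Theorem 2 is explicit when the law of the source is known, but the universal estimator comes from the minimax theorem, and we have no efficient algorithm for it.

## Appendix A. Additional Proofs for Section 2

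### Proof of Lemma 4

Choose $\eta\in(0,1/10]$ with $\frac{1+\eta}{(1-\eta)(1-5\eta)}\le1+\epsilon$, and let $s_k=\eta(1-\eta)^k$ for $k\ge0$. The numbers $\ln(bs_k^2)$ form an arithmetic progression whose step depends only on $\eta$. Hence $\sum_k(1+|\ln(bs_k^2)|)^{-1-\eta}\le C_\eta$ for every $b$. There is therefore a distribution $\mu$ on $\{\pm s_k\}$ with

$$\mu(s_k)=\mu(-s_k)\ge c_\eta\big(1+|\ln(bs_k^2)|\big)^{-1-\eta}\qquad\text{for both }b\in\{1,B\}.$$

Let $g=|N-\lambda|$. We have $\ln(1+s)\ge s-\frac{s^2}{2(1-\eta)}$ for $|s|\le\eta$. Keeping only the atom $\pm s_k$ with the sign of $N-\lambda$, we get, for every $k$ and both values of $b$,

$$Z\ge s_kg-\frac{Ns_k^2}{2(1-\eta)}-(1+\eta)\ln\big(1+|\ln(bs_k^2)|\big)-C_\eta.\tag{15}$$

*Case 1: $g\ge\eta N$.* Taking $k=0$ and $b=1$ in (15) gives $Z\ge\eta g/3-C_\eta$. Thus $N+\lambda\le2N+g\le C_\eta(1+Z)$, and

$$D(\lambda,N+\gamma)\le\lambda\ln^+(\lambda/\gamma)+N+\gamma\le C_\eta\big(\gamma+Z\ln(e+Z/\gamma)\big).$$

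*Case 2: $g<\eta N$.* Now $N\ge1$, and both $\lambda/N$ and $(\lambda\vee1)/N$ lie in $[1-\eta,1+\eta]$. Put $x=g^2/(2N)$. The derivative of $D$ in its second argument is at most one, so

$$D(\lambda,N+\gamma)\le D(\lambda,N)+\gamma\le\frac x{1-\eta}+\gamma.\tag{16}$$

If $x\le1$, we are done. Otherwise choose $k$ with $(1-\eta)g/N\le s_k\le g/N$. The first two terms on the right of (15) then add up to at least $2(1-\eta)x-x/(1-\eta)\ge(1-4\eta)x$.

Moreover, $bs_k^2=\kappa\,x\,b/(\lambda\vee1)$ for some $\kappa\in[2(1-\eta)^3,2(1+\eta)]\subset[1,e]$. With $A=\ln\big(1+|\ln\frac{\lambda\vee1}b|\big)$, it follows that

$$\ln\big(1+|\ln(bs_k^2)|\big)\le A+\ln(2+\ln x).$$

Since $(1+\eta)\ln(2+\ln x)\le\eta x+C_\eta$, inequality (15) gives $(1-5\eta)x\le(1+\eta)A+Z+C_\eta$. Substituting this into (16) proves the lemma. ∎

### Proof of Lemma 5

Let $F_u(w)_i=u_i+\sqrt{\gamma v_i(w)}$. If $w\le\rho w'$ with $\rho\ge1$, then monotonicity and homogeneity of $v_i$ give $F_u(w)\le\sqrt\rho\,F_u(w')$. So $F_u$ is a contraction for the complete metric $\max_i|\ln(w_i/w'_i)|$ on $(0,\infty)^K$. It has a unique fixed point $W(u)$, and its iterates converge to that point.

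(a) If $u\le u'$, the iterates of $F_u$ and $F_{u'}$ from a common starting point remain ordered. Hence $W(u)\le W(u')$, and so $v_i(W(u))\le v_i(W(u'))$. Subtracting the two fixed point equations gives the claim.

(b) With $s=\sqrt{\gamma v_i(w)}/w_i$, we have $y_i=w_i(1-s+s^2)\ge\frac34w_i$. The value of $|y|$ follows from (9).

(c) Let $w^0=W(0)$, so that $v_j(w^0)=(w^0_j)^2/\gamma$. By (10),

$$\operatorname{tr}\big(V(w^0)^{-1}V(w)\big)=\sum_i\frac{v_i(w)}{w_i^0}\le\sum_jw_j\sum_i\frac{\Pi_{w^0}(i,j)^2}{w^0_i}=\sum_jw_j\frac{v_j(w^0)}{(w^0_j)^2}=\frac{|w|}\gamma .$$

By (b), $|w|\le\frac43(|u|+\gamma d)$. The claim follows from the inequality of arithmetic and geometric means, applied to the eigenvalues of $V(w^0)^{-1}V(w)$. ∎

### Proof of Lemma 6

Write $\alpha_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$ and $\beta_t=\mathbb E[\xi_t\mid\mathcal G_{t-1}]$. For $k\in\mathbb Z$, define the epoch

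$$I_k=\{t\in[n]:4^{k-1}<v_t\le4^k\}.$$

It is an interval, and $\{t\in I_k\}\in\mathcal G_{t-1}$. For a nonempty epoch, let

$$t_k=\min I_k,\qquad\Delta_k=\sum_{t\in I_k}(\alpha_t-\beta_t),\qquad z_k=\frac{|\Delta_k|}{2^k\sqrt\gamma},\qquad Y_k=(z_k-5)_+ .$$

All sums over $k$ below run over the nonempty epochs.

*One epoch.* Let $\theta=\pm\sqrt\gamma\,2^{-k-1}$, so that $|\theta\xi_t|\le1/2$ for $t\in I_k$. Consider

$$A=\prod_{t\in I_k}(1-\theta\xi_t)\,e^{\theta\alpha_t},\qquad B=\prod_{t\in I_k}\frac{e^{-\theta\beta_t-2\theta^2(v_t-v_{t-1})}}{1-\theta\xi_t}.$$

The $t$-th factor of $A$ has mean $(1-\theta\alpha_t)e^{\theta\alpha_t}\le1$ given $\mathcal F_{t-1}$. The $t$-th factor of $B$ is $\mathcal G_t$-measurable. It has mean at most one given $\mathcal G_{t-1}$, because $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$. Hence, on the event $\{t_k=t\}\in\mathcal G_{t-1}$, both $A$ and $B$ have mean at most one given $\mathcal G_{t-1}$. The same is then true of $\sqrt{AB}\le(A+B)/2$.

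The observations $\xi_t$ cancel in the product $AB$. Since $\sum_{t\in I_k}(v_t-v_{t-1})\le4^k$, we get $AB\ge\exp(\theta\Delta_k-\gamma/2)$. Using both signs of $\theta$,

$$\mathbb E\big[e^{\gamma(z_k-1)/4}\mid\mathcal G_{t-1}\big]\le2\qquad\text{on }\{t_k=t\}.$$

If $Y_k>0$, the exponent equals $\gamma+\gamma Y_k/4\ge\gamma+Y_k/4$. As $Y_k^4\le Ce^{Y_k/4}$, it follows that

$$\mathbb E[Y_k^4\mid\mathcal G_{t-1}]\le Ce^{-\gamma}\qquad\text{on }\{t_k=t\}.\tag{17}$$

*Adding the epochs.* Let $\kappa$ be the index of the epoch containing $n$, so that $4^\kappa<4v_n$. Let $R=\sum_k4^kY_k^4$. Then $2^kY_k\le2^{k/2}R^{1/4}$ for every $k$, and therefore

$$|\Delta|\le\sqrt\gamma\sum_{k\le\kappa}2^k(5+Y_k)\le\sqrt\gamma\,\big(10\cdot2^\kappa+4\cdot2^{\kappa/2}R^{1/4}\big).$$

Squaring and using $2^\kappa\sqrt R\le4^\kappa+R$ gives $\Delta^2\le C\gamma(v_n+R)$. Define

$$T=\sum_k\frac{4^kY_k^4}{\omega_{t_k}}.$$

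Since $\omega_t$ is nondecreasing, $T\ge R/\omega_n$. This proves the first claim.

*The remainder.* On $\{t_k=t\}$, the weight $\omega_{t_k}$ is $\mathcal G_{t-1}$-measurable. So (17) gives

$$\mathbb E\,T\le Ce^{-\gamma}\,\mathbb E\sum_k\frac{4^k}{\omega_{t_k}}.$$

For every $t$, we have $\sum_{k:\,t_k\le t}4^k\le\frac{16}3v_t$. Because $1/\omega_t$ is positive and nonincreasing, summation by parts turns this comparison of partial sums into

$$\sum_k\frac{4^k}{\omega_{t_k}}\le\frac{16}3\Big(\frac{v_0}{\omega_0}+\sum_{t=1}^n\frac{v_t-v_{t-1}}{\omega_t}\Big).$$

This proves the second claim. ∎

## Appendix B. Additional Proofs for Section 3

### Proof of Lemma 10

The number of uniform draws needed to see all $M$ symbols has mean at least $M\ln M$ and variance at most $2M^2$. By Chebyshev's inequality, the $k$ uniform draws miss some symbol with probability tending to one.

Use the same uniform draws in both modes, and condition on an outcome in which a symbol is missed. In mode 0, condition also on the first $k$ emitted symbols. In either mode, the counts are now the sum of two vectors:

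- the counts of $k$ fixed symbols, all different from $j$;
- a multinomial vector $H$ with $l=m-k$ trials and probabilities $\pi_j$.

For $x\ne j$ we have $\pi_j(x)\ge M^{-3}$. Let $e_x$ be the $x$-th unit vector. With respect to the multinomial law with $l+1$ trials, the law of $H+e_x$ has density $N\mapsto N_x/((l+1)\pi_j(x))$. This density has variance at most $M^3/l$, so the two laws are within total variation distance $\frac12\sqrt{M^3/l}$.

Consequently, replacing one of the fixed symbols by another symbol different from $j$ changes the law of the counts by at most $\sqrt{M^3/l}$. After $k$ replacements, the distance between the two modes is at most

$$k\sqrt{\frac{M^3}{M^7-k}}=O\Big(\frac{\ln M}M\Big).$$

Averaging over the conditioning completes the proof. ∎

### Proof of Lemma 11

Given $\lambda$, the count $Y$ is binomial with mean $\lambda$ and variance $(1+o(1))b$, uniformly in $|\lambda-b|\le h$. Fix $A>0$. By the de Moivre-Laplace local limit theorem,

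$$f(\lambda,y)=\frac{1+o(1)}{(2h+1)\sqrt{2\pi b}}\;e^{-(\lambda-y)^2/(2b)},$$

uniformly over $|\lambda-b|\le h$ and $|\lambda-y|\le A\sqrt b$.

Let $z$ be an integer with $0<|z|\le A\sqrt b$. Then

$$\mathbb P(\zeta=z)=\sum_\lambda\min\{f(\lambda,\lambda-z),\,f(\lambda-2z,\lambda-z)\}.$$

The approximation applies to both terms of the minimum whenever $|\lambda-b|\le h-2A\sqrt b$. Since $\sqrt b=o(h)$, this covers a fraction $1-o(1)$ of the values of $\lambda$. Hence, uniformly in such $z$,

$$\mathbb P(\zeta=z)\ge\frac{1-o(1)}{\sqrt{2\pi b}}\,e^{-z^2/(2b)} .$$

Let $\phi$ be the standard normal density. Summing over $z$ gives

$$\liminf_{b\to\infty}\mathbb P(\zeta\ne0)\ge\int_{-A}^A\phi(x)\,\mathrm dx,\qquad\liminf_{b\to\infty}\frac{\mathbb E\,\zeta^2}b\ge\int_{-A}^Ax^2\phi(x)\,\mathrm dx .$$

Letting $A\to\infty$ proves both claims. ∎
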